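\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,dsfont}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathds{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cid}{\stackrel{\rm d}{\rightarrow}}
\newcommand{\cip}{\stackrel{\P}{\rightarrow}}

\begin{document}

\title[Point process and Frobenius norm: a short proof]{A short proof of the
asymptotic independence of point process and Frobenius norm of a sample
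covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heiny and Kleemann showed that the standardized Frobenius norm of a large sample
covariance matrix and the point process of its off-diagonal entries converge
jointly to a normal variable and an independent Poisson process. We give a short
proof of their theorem under the same assumptions, including both marginal
limits. The independence comes from an elementary covariance inequality. It
replaces the extension of Kallenberg's theorem, the inclusion--exclusion argument
and the high moment estimates of the original proof. This step needs only a
finite fourth moment, allows any growth of the dimension, and uses no information
about the distribution of the extreme entries.
\end{abstract}
\maketitle

\section{Introduction}

Tests for independence of the components of a high-dimensional vector usually
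condense the pairwise sample covariances or correlations into a single number.
Sum-type statistics \cite{schott} respond to many weak dependencies, and
maximum-type statistics \cite{jiang} to a few strong ones. A test which uses both
can be calibrated once their joint null distribution is known. For the sample
covariance matrix, Heiny and Kleemann \cite{HK} found the joint limit law, with
the maximum replaced by the whole point process of extreme entries. The purpose
of this paper is to give a simpler proof of their theorem.
\medskip

Let $X,(X_{it})_{i,t\ge1}$ be iid with $\E[X]=0$ and $\E[X^2]=1$, and let
$p=p_n\to\infty$. The $p\times n$ data matrix has columns
$\x_t=(X_{1t},\ldots,X_{pt})^\top$ and rows $\tx_i=(X_{i1},\ldots,X_{in})$. The
sample covariance matrix and its squared Frobenius norm are
\[
\bfS=(S_{ij})=\frac1n\sum_{t=1}^n\x_t\x_t^\top
\qquad\text{and}\qquad
\tr(\bfS^2)=\sum_{i,j=1}^pS_{ij}^2 .
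\]
With $\varepsilon_x$ the unit mass at $x$, the large off-diagonal entries are
recorded by
\[
N_n:=\sum_{1\le i<j\le p}\varepsilon_{G_{ij}},\qquad
G_{ij}:=d_p(\sqrt n\,S_{ij}-d_p),
\]
where\footnote{This is the constant of \cite[(2.2) and Theorem 3.2]{HMY}, from
which \cite{HK} quotes the Poisson limit. In the arXiv version of \cite{HK} the
factor $2$ under the square root in the denominator is missing. That is a
misprint: without it, $\tilde p\,(1-\Phi(d_p))$ tends to infinity and not to $1$.}
\[
d_p:=\sqrt{2\log\tilde p}-\frac{\log\log\tilde p+\log4\pi}{2\sqrt{2\log\tilde p}},
\qquad \tilde p:=\frac{p(p-1)}2 .
\]
Table~\ref{tab} compares the two proofs of the joint limit theorem for
$\tr(\bfS^2)$ and $N_n$.

\begin{table}[h]
\centering\small
\def\arraystretch{1.4}
\begin{tabular}{|p{2.7cm}|p{5.9cm}|p{5.4cm}|}
\hline
& Heiny and Kleemann \cite{HK} & This paper\\
\hline
Limit of $N_n$ & quoted from \cite{HMY} & reproved in Section~\ref{sec:aux}\\
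\hline
CLT for $\tr(\bfS^2)$ & martingale CLT after truncation; five variance estimates
& martingale CLT without truncation; one variance estimate\\
\hline
Independence & extension of Kallenberg's theorem; Bonferroni bounds and moment
bounds of every order & one covariance inequality (Theorem~\ref{thm:cov})\\
\hline
\end{tabular}
\medskip
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Related literature on sums, maxima and point processes}
The joint limits of the sum and the maximum of an iid sequence were determined by
Chow and Teugels \cite{CT}; see \cite{hsing} for strongly mixing sequences. Li
and Xue \cite{LX} proved that the sum of squares and the largest modulus of the
off-diagonal entries of $\bfS$ are asymptotically independent for sub-Gaussian
data. Feng, Jiang, Liu and Xiong \cite{FJLX} obtained a result of this kind for
correlations of regression residuals.

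The proof in \cite{HK} builds on \cite{FJLX}. The event that an exceedance occurs
is expanded by inclusion--exclusion, and for every finite set of exceedances the
summands which depend on it are removed from the sum. Shi \cite{shi} has recently
formulated this method as a general principle for sums and maxima. That principle
also requires control of the joint exceedances of every fixed order, which our
argument avoids.

Closer in spirit to our approach is the work of Bourguin and Peccati \cite{BP}.
Using Stein's method and Malliavin calculus on the Poisson space, they showed
that under general conditions a $U$-statistic with a Gaussian limit is
asymptotically independent of one with a Poisson limit.

Several of our ingredients are borrowed. The expansion of $\tr(\bfS^2)$ in
Section~\ref{sec:clt} is the one used in \cite{HK} for the case of an infinite
fourth moment, and the martingale CLT along the rows is also used there. The
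proof of Theorem~\ref{thm:cov} combines the martingale decomposition behind the
Efron--Stein inequality with a bound of the type known from self-bounding
functions; see \cite[Chapter~3]{BLM} for both. The proof of the Poisson limit
follows the classical two-moment scheme \cite{SB,AGG}, which was applied to the
largest entry in \cite{jiang} and to point processes in \cite{HK2}.

\subsection{Structure of this paper}
Section~\ref{sec:main} states the limit theorems and the covariance inequality,
and ends with a consequence for testing. The CLT and the asymptotic independence
are proved in Section~\ref{sec:proofs}. Section~\ref{sec:aux} lists the classical
results that we cite and proves the Poisson limit. No result of \cite{HK} or
\cite{HMY} is assumed.

\subsection{Notation}
Limits are taken as $n\to\infty$. The arrows $\cid$ and $\cip$ stand for
convergence in distribution and in probability, $\|Y\|_r:=\E[|Y|^r]^{1/r}$, and
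$\Phi$ is the standard normal distribution function. Constants $C$ depend only on
the law of $X$ and may change at each occurrence. The indices $i,j$ range over
$\{1,\ldots,p\}$ and $t,u$ over $\{1,\ldots,n\}$.

Point processes are considered on $(-\infty,\infty]$ with the vague topology;
convergence in this sense implies convergence on $\R$. We write $C_K^+$ for the
set of continuous $f:(-\infty,\infty]\to[0,\infty)$ which vanish on some
half-line $(-\infty,x]$, and $\nu(f):=\int f\,d\nu$.

\section{Main results}\label{sec:main}

\subsection{Marginal limits of the point process and the Frobenius norm}
Let $N$ be a Poisson random measure with mean measure $\mu(dx)=\e^{-x}dx$. One
may take $N=\sum_{k\ge1}\varepsilon_{-\log\Gamma_k}$, where
$\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process on
$(0,\infty)$. The first marginal limit is due to Heiny, Mikosch and Yslas.

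\begin{theorem}[{\cite[Theorem 3.2]{HMY}}]\label{thm:pp}
Let $s>2$ and $\eta>0$. If $\E[|X|^{s+\eta}]<\infty$, $p\to\infty$ and
$p=O(n^{(s-2)/4})$, then $N_n\cid N$.
\end{theorem}

If $\E[X^4]<\infty$, we put $v:=\E[X^4]-1\ge0$ and standardize as in \cite{HK}:
\[
Z_n:=\frac{\tr(\bfS^2)-\mu_n}{\sigma_n},\qquad
\mu_n:=\frac pn\,(n+p+v-1),\qquad
\sigma_n^2:=4v\,\frac pn\Big(1+\frac pn\Big)^2+\frac{4p^2}{n^2}.
\]

\begin{theorem}[{\cite[Theorem 2.2]{HK}}]\label{thm:clt}
Let $\E[X^4]<\infty$ and $p\to\infty$. Then $Z_n\cid\mathcal N(0,1)$.
\end{theorem}

\subsection{Joint limit of the point process and the Frobenius norm}
The following is the main theorem of Heiny and Kleemann.

\begin{theorem}[{\cite[Theorem 2.7]{HK}}]\label{thm:ind}
Let $s\ge4$ and $\eta>0$. If $\E[|X|^{s+\eta}]<\infty$, $p\to\infty$ and
$p=O(n^{(s-2)/4})$, then
\[
(Z_n,N_n)\cid(Z,N),
\]
where $Z$ is standard normal and independent of $N$. In particular, for $y\in\R$,
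integers $l_1,\ldots,l_k\ge0$ and Borel sets $B_1,\ldots,B_k\subset\R$ which are
bounded below and have $\mu$-null boundaries,
\begin{equation}\label{eq:fidi}
\P\big(Z_n\le y,\ N_n(B_r)\le l_r\text{ for all }r\le k\big)\to
\Phi(y)\,\P\big(N(B_r)\le l_r\text{ for all }r\le k\big).
\end{equation}
\end{theorem}

Let $G_{n,(r)}$ be the $r$-th largest of the $G_{ij}$, $i<j$.

\begin{corollary}[{\cite[Corollary 2.8]{HK}}]
In the setting of Theorem~\ref{thm:ind}, for every $k\ge1$,
\[
(Z_n,G_{n,(1)},\ldots,G_{n,(k)})\cid(Z,-\log\Gamma_1,\ldots,-\log\Gamma_k),
\]
with $Z$ independent of $(\Gamma_r)$.
\end{corollary}

\begin{proof}
Take $B_r=(x_r,\infty)$ and $l_r=r-1$ in \eqref{eq:fidi}.
\end{proof}

\subsection{Main idea in the proof of Theorem~\ref{thm:ind}}
We have to show that $\e^{\ii\theta Z_n}$ and $\e^{-N_n(f)}$ become uncorrelated.
Consider what happens to them when one row of the data matrix is deleted. The
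leading part of $Z_n$ changes very little, whichever row is chosen. The variable
$\e^{-N_n(f)}$ may change a lot, but the $p$ possible changes add up to at most
$2$, because each point of $N_n$ belongs to only two rows. These two facts force
the covariance to be small.

To make this precise, call $H$ a \emph{pair sum} of the random vectors
$\y_1,\ldots,\y_p$ if
\[
H=\sum_{1\le i<j\le p}h_{ij}(\y_i,\y_j)
\]
for some measurable functions $h_{ij}$ with values in $[0,\infty)$.

\begin{theorem}[Covariance inequality]\label{thm:cov}
Let $H$ be a pair sum of independent random vectors $\y_1,\ldots,\y_p$. Let
$F,F_1,\ldots,F_p$ be bounded complex measurable functions of these vectors such
that $F_j$ does not depend on $\y_j$. Then
\[
\big|\E[F\e^{-H}]-\E[F]\,\E[\e^{-H}]\big|\le8\,\Big\|\max_{j}|F-F_j|\Big\|_2 .
\]
\end{theorem}

The right-hand side does not involve $H$. In our application it tends to zero by
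the same estimate that gives Lindeberg's condition in the CLT. The outcome is the
following statement, which has no growth restriction on $p$.

\begin{proposition}\label{prop:unif}
Let $\E[X^4]<\infty$ and $p\to\infty$. Then for every $\theta\in\R$,
\[
\sup_H\big|\E[\e^{\ii\theta Z_n-H}]-\e^{-\theta^2/2}\,\E[\e^{-H}]\big|\to0,
\]
where the supremum is over all pair sums $H$ of the rows $\tx_1,\ldots,\tx_p$.
\end{proposition}

Theorem~\ref{thm:ind} will follow by taking $H=N_n(f)$.

\subsection{An application to independence testing}
In \cite[Section 2.4]{HK}, $Z_n$ is combined with the largest sample covariances
to test for independence. By Proposition~\ref{prop:unif}, it can be combined with
any pairwise maximum-type test. Assume $\E[X^4]<\infty$ and let $T_{ij}$ be a
statistic computed from $\tx_i$ and $\tx_j$, such as a sample correlation or
Kendall's tau. Fix $\beta\in(0,1)$ and suppose that $c_n$ satisfies
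$\P(\max_{i<j}T_{ij}\le c_n)\to\sqrt{1-\beta}$. Taking
$H=\lambda\sum_{i<j}\1_{\{T_{ij}>c_n\}}$ and letting $\lambda\to\infty$ for fixed
$n$, we obtain
\[
\E\Big[\e^{\ii\theta Z_n}\,\Big|\,\max_{i<j}T_{ij}\le c_n\Big]\to\e^{-\theta^2/2},
\qquad\theta\in\R .
\]
Hence the test which rejects when $\max_{i<j}T_{ij}>c_n$ or
$\Phi(Z_n)>\sqrt{1-\beta}$ has asymptotic level $\beta$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:clt}
Put $Y_{it}:=X_{it}^2-1$, which has mean $0$ and variance $v$. We split the sum
\[
n^2\tr(\bfS^2)=\sum_{i,j,t,u}X_{it}X_{iu}X_{jt}X_{ju}
\]
according to whether $i=j$ and whether $t=u$. Where exactly one of these
equalities holds, we substitute $X_{it}^2=1+Y_{it}$. Since
$n^2\mu_n=np(n+p-2+\E[X^4])$, this gives
\[
n^2\sigma_nZ_n=2(n+p)\sum_{i,t}Y_{it}
+4\sum_{i<j}\sum_{t<u}X_{it}X_{iu}X_{jt}X_{ju}+R_n,
\]
where
\[
R_n:=\sum_{i,t}\big(X_{it}^4-\E[X^4]-4Y_{it}\big)
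+2\sum_t\sum_{i<j}Y_{it}Y_{jt}+2\sum_i\sum_{t<u}Y_{it}Y_{iu}.
\]
The first term of $R_n$ is $o_{\P}(np)$ by the law of large numbers. The other
two have orthogonal summands, so their second moments are $2np(p-1)v^2$ and
$2np(n-1)v^2$. Both are $o(n^2p^2)$. As $n^2\sigma_n\ge2np$, we conclude that
\begin{equation}\label{eq:W}
Z_n-W_n\cip0,\qquad W_n:=\sum_jL_j+\sum_{i<j}Q_{ij}.
\end{equation}
Here, for $i\ne j$,
\[
L_j:=a_n\sum_tY_{jt},\qquad
Q_{ij}=Q_{ji}:=b_n\sum_{t<u}X_{it}X_{iu}X_{jt}X_{ju},
\]
with $a_n:=2(n+p)/(n^2\sigma_n)$ and $b_n:=4/(n^2\sigma_n)$. The definition of
$\sigma_n$ says that
\begin{equation}\label{eq:norm}
np\,v\,a_n^2+\tfrac14n^2p^2b_n^2=1,\qquad\text{and in particular}\qquad
b_n\le\frac2{np}.
\end{equation}

Now $W_n=\sum_jD_j$, where $D_j:=L_j+\sum_{i=1}^{j-1}Q_{ij}$ are martingale
differences for the filtration $\mathcal F_j:=\sigma(\tx_1,\ldots,\tx_j)$. We
prove two assertions.
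\begin{enumerate}
\item $A_n:=\sum_j\E[D_j^2\mid\mathcal F_{j-1}]\cip1$.
\item For any sets $I_j=I_{n,j}\subset\{1,\ldots,p\}\setminus\{j\}$, the variables
$\Delta_j:=L_j+\sum_{i\in I_j}Q_{ij}$ satisfy Lindeberg's condition
\[
\sum_j\E\big[\Delta_j^2\1_{\{|\Delta_j|>\delta\}}\big]\to0
\qquad\text{for all }\delta>0 .
\]
\end{enumerate}
With $I_j=\{1,\ldots,j-1\}$ these are the hypotheses of the martingale CLT
(Lemma~\ref{lem:mclt}). Thus $W_n\cid\mathcal N(0,1)$, and the theorem follows
from \eqref{eq:W}.

\subsubsection*{Proof of (1)}
With $U_{j,tu}:=\sum_{i=1}^{j-1}X_{it}X_{iu}$, which is
$\mathcal F_{j-1}$-measurable, we have
\[
D_j=a_n\sum_tY_{jt}+b_n\sum_{t<u}U_{j,tu}\,X_{jt}X_{ju}.
\]
The variables $Y_{jt}$ $(t\le n)$ and $X_{jt}X_{ju}$ $(t<u)$ together form an
orthogonal family which is independent of $\mathcal F_{j-1}$. Therefore
\[
A_n=np\,v\,a_n^2+b_n^2\sum_{t<u}K_{tu},\qquad K_{tu}:=\sum_jU_{j,tu}^2 .
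\]
Since $\E[K_{tu}]=\binom p2$, \eqref{eq:norm} gives $\E[A_n]=1+O(1/n+1/p)$. By
Lemma~\ref{lem:burk}, $\|U_{j,tu}\|_4^2\le Cp$, so $\|K_{tu}\|_2\le Cp^2$.
Moreover $K_{tu}$ depends only on the columns $\x_t$ and $\x_u$, so at most $n^3$
of the covariances between the $K_{tu}$ are nonzero. Hence
$\Var(A_n)\le Cb_n^4n^3p^4\le C/n$.

\subsubsection*{Proof of (2)}
In view of
$(x+y)^2\1_{\{|x+y|>2\delta\}}\le4x^2\1_{\{|x|>\delta\}}+4y^2\1_{\{|y|>\delta\}}$,
we may treat the two parts of $\Delta_j$ separately.

If $v=0$, then $L_j=0$. If $v>0$, put $V_n:=(nv)^{-1/2}\sum_tY_{1t}$. Then
$V_n\cid\mathcal N(0,1)$ and $\E[V_n^2]=1$, so the sequence $(V_n^2)$ is
uniformly integrable. By \eqref{eq:norm}, $|L_1|\le|V_n|/\sqrt p$, and hence
\[
\sum_j\E\big[L_j^2\1_{\{|L_j|>\delta\}}\big]
\le\E\big[V_n^2\1_{\{|V_n|>\delta\sqrt p\}}\big]\to0 .
\]

For $i\ne j$ the variables $\xi_t:=X_{it}X_{jt}$ are iid and centered with finite
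fourth moment, and $Q_{ij}=b_n\sum_u\xi_u(\xi_1+\cdots+\xi_{u-1})$.
Lemma~\ref{lem:burk}, applied to the outer and then to the inner sum, gives
$\|Q_{ij}\|_4^2\le Cb_n^2n^2\le C/p^2$. Given $\tx_j$, the $Q_{ij}$ with
$i\in I_j$ are independent and centered, so they are martingale differences as
well. The same lemma yields $\|\sum_{i\in I_j}Q_{ij}\|_4^2\le C/p$. Thus
\[
\sum_j\E\Big[\Big(\sum_{i\in I_j}Q_{ij}\Big)^4\Big]\le\frac Cp\to0,
\]
which implies Lindeberg's condition for the second part. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}
Let $H_j$ be the sum of those terms of $H$ whose index pair contains $j$. Then
$0\le H_j\le H$ and $\sum_jH_j=2H$. Put $\Psi:=\e^{-H}$ and
$\Psi_j:=\e^{-(H-H_j)}$, so that $\Psi_j$ does not depend on $\y_j$. If $H>0$,
convexity of the exponential function gives
\[
0\le\Psi_j-\Psi=\e^{-H}(\e^{H_j}-1)\le\e^{-H}\,\frac{H_j}H\,(\e^H-1)\le\frac{H_j}H .
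\]
If $H=0$, then $\Psi_j=\Psi$. In both cases
\begin{equation}\label{eq:two}
\sum_j|\Psi-\Psi_j|\le2 .
\end{equation}

Write $\E_j$ for conditional expectation given $\y_1,\ldots,\y_j$, with
$\E_0=\E$, and put $M_j:=\E_j[F]-\E_{j-1}[F]$. By independence, $M_j$ has
conditional mean zero given $(\y_i)_{i\ne j}$, so $\E[M_j\Psi_j]=0$. Since
$F-\E[F]=\sum_jM_j$, we get from \eqref{eq:two}
\[
\big|\E[F\Psi]-\E[F]\,\E[\Psi]\big|
=\Big|\sum_j\E\big[M_j(\Psi-\Psi_j)\big]\Big|
\le2\,\E\Big[\max_j|M_j|\Big].
\]
Finally, let $F^*:=\max_j|F-F_j|$. As $\E_j[F_j]=\E_{j-1}[F_j]$, we have
\[
|M_j|=\big|\E_j[F-F_j]-\E_{j-1}[F-F_j]\big|\le2\max_{0\le k\le p}\E_k[F^*].
\]
Doob's inequality $\|\max_k\E_k[F^*]\|_2\le2\|F^*\|_2$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:unif}}
Take $I_j=\{1,\ldots,p\}\setminus\{j\}$ in assertion (2) of
Section~\ref{sec:clt}. Then $W_n-\Delta_j$ does not depend on $\tx_j$. Moreover
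$\|\max_j|\Delta_j|\|_2\to0$, because
\[
\max_j\Delta_j^2\le\delta^2+\sum_j\Delta_j^2\1_{\{|\Delta_j|>\delta\}}
\qquad\text{for every }\delta>0 .
\]
We apply Theorem~\ref{thm:cov} to $F=\e^{\ii\theta W_n}$ and
$F_j=\e^{\ii\theta(W_n-\Delta_j)}$, for which $|F-F_j|\le|\theta\Delta_j|$. It
shows that the supremum in the proposition is at most
\[
\E\big[|\e^{\ii\theta Z_n}-\e^{\ii\theta W_n}|\big]
+8|\theta|\,\Big\|\max_j|\Delta_j|\Big\|_2
+\big|\E[\e^{\ii\theta W_n}]-\e^{-\theta^2/2}\big| .
\]
The first term tends to zero by \eqref{eq:W}, and the last one because
$W_n\cid\mathcal N(0,1)$. \qed

\subsection{Proof of Theorem~\ref{thm:ind}}
For $f\in C_K^+$, the variable $N_n(f)=\sum_{i<j}f(G_{ij})$ is a pair sum of the
rows. Proposition~\ref{prop:unif} and Theorem~\ref{thm:pp} therefore give
\begin{equation}\label{eq:FL}
\E\big[\e^{\ii\theta Z_n-N_n(f)}\big]\to\e^{-\theta^2/2}\,\E\big[\e^{-N(f)}\big],
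\qquad\theta\in\R,\ f\in C_K^+ .
\end{equation}
The sequence $(Z_n,N_n)$ is tight, since both coordinates converge. Let $(Z',N')$
be a subsequential limit. By \eqref{eq:FL} with $f=\sum_r\lambda_rf_r$, where
$\lambda_r\ge0$ and $f_r\in C_K^+$, the vectors $(Z',N'(f_1),\ldots,N'(f_k))$ and
$(Z,N(f_1),\ldots,N(f_k))$ have the same Fourier--Laplace transform. Hence
$(Z',N')$ has the law of $(Z,N)$, which proves $(Z_n,N_n)\cid(Z,N)$.

The sets $B_r$ are relatively compact in $(-\infty,\infty]$ and
$N(\partial B_r)=0$ almost surely. So \eqref{eq:fidi} follows from the continuous
mapping theorem, the counts being integer-valued and $\Phi$ continuous. \qed

\section{Auxiliary results}\label{sec:aux}

We first state the three classical results that we cite.

\begin{lemma}[Martingale CLT; {\cite[Corollary 3.1 and the remarks after it]{HH}}]
\label{lem:mclt}
For each $n$ let $(D_{n,j},\mathcal F_{n,j})_{j\le p_n}$ be square integrable
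martingale differences. Suppose that
$\sum_j\E[D_{n,j}^2\mid\mathcal F_{n,j-1}]\cip1$ and that
$\sum_j\E[D_{n,j}^2\1_{\{|D_{n,j}|>\delta\}}]\to0$ for all $\delta>0$. Then
$\sum_jD_{n,j}\cid\mathcal N(0,1)$.
\end{lemma}

\begin{lemma}[Burkholder's inequality; {\cite[Theorem 2.10]{HH}}]\label{lem:burk}
There is a universal constant $C$ such that all martingale differences
$D_1,\ldots,D_m$ in $L^4$ satisfy
\[
\Big\|\sum_kD_k\Big\|_4^2\le C\,\Big\|\sum_kD_k^2\Big\|_2\le C\sum_k\|D_k\|_4^2 .
\]
\end{lemma}

\begin{lemma}[Moderate deviations; {\cite[Theorem 4]{michel}}]\label{lem:md}
Let $(\xi_t)$ be iid with mean $0$, variance $1$ and $\E[|\xi_1|^q]<\infty$ for
some $q>2$. If $z_n\to\infty$ and $\limsup z_n^2/\log n<q-2$, then
\[
\frac{\P(\xi_1+\cdots+\xi_n>z_n\sqrt n)}{1-\Phi(z_n)}\to1 .
\]
\end{lemma}

Theorem~\ref{thm:pp} is quoted without proof in \cite{HK}, and a reader who
accepts it may stop here. We include a proof to keep the paper self-contained.

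\begin{proof}[Proof of Theorem~\ref{thm:pp}]
For $x\in\R$ put $z_n:=d_p+x/d_p$. Mills' ratio gives
$\tilde p\,(1-\Phi(z_n))\to\e^{-x}$, and
$z_n^2=(4+o(1))\log p\le(s-2+o(1))\log n$. Lemma~\ref{lem:md} with
$\xi_t=X_{1t}X_{2t}$ and $q=s+\eta$ shows that
\begin{equation}\label{eq:one}
\tilde p\,\P(G_{12}>x)\to\e^{-x},\qquad x\in\R .
\end{equation}
That is, $\tilde p\,\P(G_{12}\in\cdot)\to\mu$ vaguely on $(-\infty,\infty]$.

Now fix $f\in C_K^+$ and an $x$ such that $f=0$ on $(-\infty,x]$. By the Laplace
functional criterion \cite[Chapter 5]{resnick}, it suffices to show that
$\E[\e^{-N_n(f)}]\to\e^{-\lambda}$, where $\lambda:=\int(1-\e^{-f})\,d\mu$. Put
\[
\tau_n:=\frac{\sqrt n}{\log n},\qquad
\Omega_{ij}:=\Big\{\max_t|X_{it}X_{jt}|\le\tau_n\Big\},\qquad
g_{ij}:=\big(1-\e^{-f(G_{ij})}\big)\1_{\Omega_{ij}}\in[0,1],
\]
and $m:=\E[g_{12}]$. By Markov's inequality and $np^2=O(n^{s/2})$, we have
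$p^2\,\P(\Omega_{12}^c)=O(n^{s/2}\tau_n^{-s-\eta})\to0$. Together with
\eqref{eq:one}, this yields
\begin{equation}\label{eq:trunc}
\E[\e^{-N_n(f)}]=\E\Big[\prod_{i<j}(1-g_{ij})\Big]+o(1)
\qquad\text{and}\qquad\tilde p\,m\to\lambda .
\end{equation}

Next we bound $\E[g_{12}g_{13}]$. The iid variables
$\zeta_t:=\min\{X_{1t}(X_{2t}+X_{3t}),2\tau_n\}$ satisfy $\E[\zeta_t]\le0$ and
$\E[\zeta_t^2]\le2$. If $g_{12}g_{13}\ne0$, then $\sum_t\zeta_t>2z_n\sqrt n$. Let
$\kappa:=z_n/\sqrt n$, which is positive for large $n$ and satisfies
$\kappa\tau_n\to0$. From $\e^y\le1+y+\e^cy^2/2$, valid for $c\ge0$ and $y\le c$,
we get $\E[\e^{\kappa\zeta_t}]\le\exp(\kappa^2\e^{2\kappa\tau_n})$. Markov's
inequality now gives
\begin{equation}\label{eq:pair}
\E[g_{12}g_{13}]\le\exp\big(-2z_n^2+z_n^2\,\e^{2\kappa\tau_n}\big)=p^{-4+o(1)} .
\end{equation}

List the $g_{ij}$, $i<j$, as $g_{(1)},\ldots,g_{(\tilde p)}$ and put
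$\Pi_k:=\prod_{l\le k}(1-g_{(l)})$, with $\Pi_0=1$. Remove from $\Pi_{k-1}$ the
factors whose index pair meets that of $g_{(k)}$; there are at most $2p$ of them.
The remaining product $\Pi_{k-1}'$ is independent of $g_{(k)}$, and
$\Pi_{k-1}'-\Pi_{k-1}$ lies between $0$ and the sum of the removed $g_{(l)}$.
Therefore
\[
\big|\E[\Pi_k]-(1-m)\E[\Pi_{k-1}]\big|
=\big|\E[(g_{(k)}-m)(\Pi_{k-1}'-\Pi_{k-1})]\big|
\le2p\,\big(\E[g_{12}g_{13}]+m^2\big).
\]
Iterating this bound and using \eqref{eq:pair} and $m=O(p^{-2})$, we find
\[
\big|\E[\Pi_{\tilde p}]-(1-m)^{\tilde p}\big|
\le p^3\big(\E[g_{12}g_{13}]+m^2\big)\to0 .
\]
Since $(1-m)^{\tilde p}\to\e^{-\lambda}$, the claim follows from \eqref{eq:trunc}.
\end{proof}

\end{document}
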